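# Compilability of Abduction on Random Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Liberatore and Schaerf proved that preprocessing the theory and the hypotheses does not lower the worst-case complexity of propositional abduction. We determine the densities at which their result extends to almost all theories. The theory is a random 3CNF formula with $n$ variables and about $\alpha n$ clauses; hypotheses and manifestations are worst-case sets of variables. We find two constants $\alpha_1\approx0.345$ and $\alpha_2\approx0.524$. On almost all theories, existence of an explanation is compilable to P below $\alpha_1$, complete for the compilability version of NP between $\alpha_1$ and $\alpha_2$, and complete for that of $\Sigma_2^p$ between $\alpha_2$ and the satisfiability threshold. For random Horn theories with three literals per clause, we give the boundary between the P and NP cases in closed form. The critical densities themselves are not covered. The hardness results rule out compilation provided that the polynomial hierarchy does not collapse.

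## 1 Introduction

Abduction looks for causes. Given a theory and some observed facts, called manifestations, it asks for a set of hypotheses that is consistent with the theory and makes the observations follow. It can connect facts that deduction leaves unrelated.

**Example 1.** A server is unreachable ($m$) if it is switched off ($b$) or if the router is broken ($c$). A running fan ($a$) excludes $b$, and a broken router also cuts off the printer ($d$):
$$T=\{\neg a\vee\neg b,\ \neg b\vee m,\ m\vee\neg c,\ \neg c\vee d\}.$$
From $T$, $a$ and $m$ one cannot deduce $d$. However, if the hypotheses are $a,b,c$, every explanation of $m$ that contains $a$ also contains $c$, and so entails $d$.

Existence of an explanation is NP-complete for Horn theories [SL90, EG95] and $\Sigma_2^p$-complete in general [EG95]. Liberatore and Schaerf [LS07] showed that this hardness, and that of many related problems, survives any polynomial-size preprocessing of the theory and the hypotheses. Their hard theories contain every possible clause behind a selector variable, and they stress that the conclusion concerns the worst case. This leaves open whether such theories are rare exceptions.

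Compilation of random formulae into specific languages has been studied experimentally by Gao, Yin and Xu [GYX11] and by Gupta, Roy and Meel [GRM20]. De Colnet, Laarman and Lee [CLL26] proved exact thresholds for compiling random 2CNF formulae into OBDDs. These works do not concern abduction or arbitrary data structures.

We obtain the following picture for existence of an explanation. The theory is random, while hypotheses and manifestations may depend on it. The symbol ∥⇝C denotes the class C with preprocessing.

| Clause density | Complexity on almost all theories |
|---|---|
| $\alpha<\alpha_1\approx0.345$ | in ∥⇝P |
| $\alpha_1<\alpha<\alpha_2\approx0.524$ | ∥⇝NP-complete |
| $\alpha_2<\alpha<\alpha_{\rm sat}$ | ∥⇝$\Sigma_2^p$-complete |
| $\alpha>\alpha_{\rm sat}$ | trivial, as the theory is inconsistent |

In the third range, the hardness results of [LS07] for verification, relevance and necessity also hold on almost all theories, under each of the five standard orderings. In the second range, explanations can be verified in polynomial time, and hardness comes from connections like the one in Example 1. The main step is an exact description of these connections by an automaton with four states. The same automaton gives both the algorithm and the lower bound.

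Three ingredients are borrowed. Counting implication paths goes back to Chvátal and Reed [CR92]. Embedding a worst-case instance in a random structure was used by Austrin and Risse [AR22]. Replacing a short random clause by several long ones is due to Friedgut [Fri99], with quantitative versions by Carenini [Car26].

## 2 Preliminaries

An instance of abduction consists of a 3CNF theory $T$ and two sets of variables, $H$ and $M$, which may overlap. Its explanations are
$$SOL(H,M,T)=\{S\subseteq H\mid T\cup S\text{ is consistent and }T\cup S\models M\}.$$
*Existence* asks whether this set is nonempty. *Verification* asks whether a given set is a minimal explanation. *Relevance* asks whether a hypothesis is in some minimal explanation, and *necessity* whether explanations exist and it is in all minimal ones. Minimality refers to no ordering, or to one of the five orderings of [LS07]: inclusion, cardinality, their prioritized versions, and total weight (penalization). The theory, hypotheses, priorities and weights form the fixed part.

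A problem of pairs $\langle x,y\rangle$ is in ∥⇝C if it can be solved in C from $y$ and a polynomial-size function of $x$ and $\|y\|$. A nucomp reduction maps $\langle x,y\rangle$ to $\langle f_1(x,\|y\|),g(f_2(x,\|y\|),y)\rangle$, where $f_1,f_2$ have polynomial size and $g$ takes polynomial time. The resulting hierarchy is proper unless the polynomial hierarchy collapses [CDLS02].

Our random theories have $n$ variables and clauses on three distinct variables. A clause with $j$ positive literals is present with probability $p_j/n^2$, independently of the others. We use two models.

- In the *uniform model*, all $p_j$ equal $3\alpha/4$. There are about $\alpha n$ clauses.
- In the *Horn model*, $p_0=6\gamma$, $p_1=2\beta$ and $p_2=p_3=0$, with $\beta,\gamma>0$. There are about $\beta n$ definite and $\gamma n$ negative clauses.

"With high probability" (w.h.p.) means with probability tending to 1. Let $\alpha_{\rm sat}$ be the supremum of the densities at which the uniform model is satisfiable w.h.p. It lies between 3.52 [KKL06] and 4.267 [AV26], and above it the theory is unsatisfiable w.h.p. [Car26].

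**Definition 1.** A problem is *almost surely in* ∥⇝C if its restriction to some family of theories of probability tending to 1 is in ∥⇝C. It is *almost surely* ∥⇝C-*hard* if its restriction to every family whose probability is bounded away from 0 for large $n$ is ∥⇝C-hard. It is *almost surely complete* if both hold.

Almost sure hardness thus applies even to a method that is only required to work on one percent of the theories.

## 3 The Method

### 3.1 Conducting Paths

The *incidence graph* of $T$ joins each clause to its variables. Its *unfolding* at a node is the tree of non-backtracking walks from that node. We regard the unfolding as a theory made of copies of the variables and clauses of $T$.

The neighborhood of a fixed variable, to any fixed depth, converges in distribution to the *Poisson tree*. There, for each of the eight sign patterns, every variable has a Poisson number of further clauses, with mean $p_j/2$, each on two new variables.

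The following notions are defined for tree-shaped theories. A clause $\neg\ell\vee a\vee b$ is a *child clause* of the literal $\ell$, with *children* $a$ and $b$.

- A *refutation* of a negative literal is the literal itself; its variable is called a *switch*. A refutation of a positive literal is a child clause with refutations of both children.
- A *probe* of a positive literal is the literal itself, called the *end*. A probe of a negative literal is a child clause with a probe of one child and a refutation of the other.

Both are finite. A literal that has one is *refutable* or *observable*, respectively.

Assuming all switches of a refutation makes its root and all descendants false, and these values satisfy its clauses. If some switches are not assumed, the clauses can be satisfied with the root true: make true exactly the literals at or above those switches. Once its switches are assumed, a probe is a chain of implications from its root to its end.

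A *path* of length $L$ consists of variables $y_0,\dots,y_L$ and distinct clauses
$$C_i=e_{i-1}\vee\ell_i\vee c_i\qquad(1\le i\le L),$$
where $e_i$ and $\ell_i$ are literals on $y_i$. It is *open* if every *side literal* $c_i$ is refutable. An inner variable $y_i$ is a *turn* if $e_i=\ell_i$, and is *straight* otherwise. At $y_i$ we consider three conditions, to be witnessed without using clauses of the path:
$$\mathsf r:\ \ell_i\text{ is refutable},\qquad \bar{\mathsf r}:\ \neg\ell_i\text{ is refutable},\qquad \mathsf o:\ \ell_i\text{ is observable}.$$

When an explanation is modified, $C_i$ can affect $y_i$ in four ways. It may force $\ell_i$ ($\mathsf F$), no longer derive $\ell_i$ ($\mathsf N$), demand a derivation of $\neg\ell_i$ ($\mathsf D$), or do both of the last two ($\mathsf X$). A *run* gives each clause one of these states, so that the transition at each inner variable is in the following table.

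| State | Next state, straight variable | Next state, turn |
|---|---|---|
| $\mathsf F$ | $\mathsf F$ | $\mathsf N$ if $\mathsf r$ |
| $\mathsf N$ | $\mathsf N$ | $\mathsf D$ if $\mathsf o$ |
| $\mathsf D$ | $\mathsf D$; $\mathsf X$ if $\bar{\mathsf r}$; $\mathsf N$ if $\mathsf r$ and $\bar{\mathsf r}$ | $\mathsf F$ if $\mathsf r$ |
| $\mathsf X$ | $\mathsf X$; $\mathsf D$; $\mathsf N$ if $\mathsf r$ | $\mathsf F$ if $\mathsf r$ |

**Definition 2.** An open path is *straight* if it has no turns, and *conducting* if it has a run.

Straight paths are conducting. Apart from the missing side literals, Example 1 is a path with run $\mathsf{FNDF}$.

We now count these paths in the Poisson tree. The expected number of paths from the root with given signs is the product of the constants $p_j$ of their clauses. Given such a path, the subtrees hanging from it are independent Poisson trees. At each variable the signs settle all relevant conditions but at most one: whether its positive literal is refutable or, at a negative turn, whether its negative literal is observable. Call the probabilities of these events $r$ and $q$.

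The expected number of conducting paths of length $L$ is therefore a polynomial $W_L(r,q)$. Let $\mu$ be its exponential growth rate, and $\lambda$ that of straight paths. By the subset construction, $\mu$ is the spectral radius of a nonnegative matrix indexed by a sign and a nonempty set of states. Both rates are continuous and nondecreasing in $r$ and $q$, and $\mu<1$ exactly when $\sum_LW_L$ converges.

We also use relaxed notions, *$d$-refutable* and *$d$-observable*, in which the recursion accepts every literal at depth $d$. A model is *regular* if their probabilities tend to $r$ and $q$ as $d\to\infty$.

### 3.2 The Two Densities

In the uniform model, let $u$ and $w$ be the probabilities that a literal of random sign is not refutable and not observable, respectively.

**Lemma 1.** *The uniform model is regular, and $u,w$ are the unique solutions in $[0,1/2]$ of*
$$u=\tfrac12e^{-\frac{3\alpha}2(1-u)^2},\qquad w=\tfrac12e^{-\frac{3\alpha}2(1-u^2-w^2)}.$$
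*Moreover, $\lambda=3\alpha(1-u)$. For $\lambda<1$, put $\theta=1-(1-\lambda)/(1-\lambda u)^2$, and consider this random operation on subsets of $\{\mathsf F,\mathsf N,\mathsf D\}$:*

1. *if $\mathsf D$ is present, add $\mathsf N$ with probability $\theta$;*
2. *delete $\mathsf F$ and $\mathsf D$ with probability $u$, or delete $\mathsf N$ with probability $w$, or else do nothing;*
3. *rename $\mathsf F,\mathsf N,\mathsf D$ as $\mathsf N,\mathsf D,\mathsf F$.*

*Let $\kappa$ be the spectral radius of its transition matrix $K$ on the seven nonempty subsets. Then $\mu<1$ if and only if $\lambda<1$ and $\lambda(1+\kappa)<1$.*

*Proof.* A literal has a Poisson number of child clauses with mean $3\alpha/2$. Such a clause yields a refutation with probability $(1-u)^2$. Every literal is refutable or observable, so the clause fails to yield a probe exactly when neither child is refutable or neither is observable. This gives the equations.

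The first equation says $3\alpha/2=\ln(1/(2u))/(1-u)^2$. With $y=1/(2u)$, the derivative of the right side has the sign of $2\ln y-(2y-1)<0$. Hence $u$ is unique. The right side of the second equation is convex in $w$, positive at 0 and less than $1/2$ at $1/2$, so $w$ is unique. The relaxed probabilities are obtained by iterating the same monotone equations from $(0,0)$. They converge to this solution, which proves regularity.

Given $e_{i-1}$, the next clause of an open path contributes a factor $3\alpha(1-u)$, and the sign of $\ell_i$ is uniform. This gives $\lambda$.

Now cut a path after each turn. A stretch of $j$ straight variables followed by a turn has weight $\lambda^{j+1}$. Identify $\mathsf X$ with $\mathsf D$ at the end of the stretch. The straight variables then change the set of reachable states only by adding $\mathsf N$, when $\mathsf D$ is present and some $\bar{\mathsf r}$ holds no later than some $\mathsf r$. Each of these conditions fails with probability $u$, and they never fail together. The pattern is thus absent with probability $(j+1)u^j$, whose average under the weights $(1-\lambda)\lambda^j$ is $1-\theta$. The turn performs steps 2 and 3.

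Hence $\sum_LW_L$ converges exactly when $\lambda<1$ and $\sum_k(\lambda/(1-\lambda))^kK^k$ converges. ∎

Both $\lambda/\alpha$ and $\mu/\alpha$ are positive, continuous and nondecreasing in $\alpha$. We can therefore define $\alpha_1$ by $\mu=1$ and $\alpha_2$ by $\lambda=1$. Explicitly,
$$3\alpha_1(1-u)(1+\kappa)=1,\qquad 3\alpha_2(1-u)=1,$$
with $u$ and $\kappa$ evaluated at the respective density. Since $\kappa>0$, we have $\alpha_1<\alpha_2$. Numerically, $\alpha_1\approx0.345$ (where $u\approx0.420$, $w\approx0.348$, $\kappa\approx0.67$) and $\alpha_2\approx0.524$.

## 4 Compilability of Abduction: Low Densities

### 4.1 Some General Results

We first show that, when paths die out, almost no node can reach a cycle through them. Assume a regular model and fix a kind of path: straight, with $\lambda<1$, or conducting, with $\mu<1$. Choose $d\ge1$, and $r',q'$ slightly above the probabilities of the relaxed notions, so that the growth rate at $(r',q')$ is less than some $\eta<1$.

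Suppose some variables are *marked*. A path in an unfolding is *admissible* if it is of the chosen kind when all conditions are relaxed to depth $d$ and copies of marked variables count as refutable. A *segment* is a single edge or a connected piece of an admissible path. A subtree is *clean* if no two nodes within distance $2d+4$ of it are copies of the same node.

A node is *$k$-wild* if, with at most $k$ variables marked, its unfolding has a subtree that contains the root, is a union of at most $k$ segments, and is not clean. A node that is not 2-wild is *tame*. At a tame node, all segments from the root and their neighborhoods together project injectively into $T$.

**Lemma 2.** *For fixed $k$, the expected number of $k$-wild nodes is $O(1)$.*

*Proof.* Take a minimal subtree showing that a node is wild. Unless it is just the root, remove a non-root leaf, which makes it clean. Call the result $J$. Two nodes within distance $2d+5$ of $J$ are copies of the same node. Let $Q\subseteq T$ consist of the clauses on $J$ and on the two walks from $J$ to these nodes. Then $Q$ is connected and contains a cycle, so it has at most $2|Q|$ variables.

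Cut $J$ at its branching nodes and at the ends of its segments. Because $J$ is clean, the conditions along the pieces are witnessed in pairwise disjoint neighborhoods. Only $O(1)$ of these neighborhoods contain a marked variable or a clause of $Q$; cut there as well. Thus $Q$ consists of $O(1)$ disjoint admissible paths, of total length $L$, and $O(1)$ other clauses.

Given the signs on the paths, there are $(L+2)^{O(1)}$ ways of attaching the other clauses and choosing the wild node. For each resulting shape, the expected number of occurrences is at most the product of the constants $p_j$ of its clauses, by the bound on the number of variables.

Condition on one occurrence, and expose the witnessing neighborhoods one at a time, using only clauses outside $Q$ that have not been exposed. By disjointness this finds every witness in question. By monotonicity and local convergence, each search succeeds with conditional probability at most $r'$ or $q'$, as appropriate, for large $n$. The outcomes are thus dominated by independent ones. Summing over signs, a path of length $L_i$ contributes $O(\eta^{L_i})$. The total is $\sum_L(L+2)^{O(1)}\eta^L=O(1)$. ∎

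Let $B$ be the set of variables that are 5-wild or occur in a 5-wild clause. W.h.p., $|B|\le\log n$ and every variable occurs in at most $\log n$ clauses. We assume both in the rest of this section.

### 4.2 Verification

Let $P$ be the least set of variables that contains $y$ whenever every child clause of $y$ has a child in $P$. Define $P_m$ in the same way, except that $m$ is never added. Making either set true preserves every satisfied clause. A literal outside $P$ is $d$-refutable in the unfolding, and so is a literal outside $P_m$ if $m$ is marked.

For a literal $\ell$ on $m$, let $Y$ be the least set that contains $\neg\ell$ and contains $b$ whenever $a\in Y$, $\neg a\vee b\vee c\in T$ and $c\notin P_m$. Let $T_\ell$ be the set of child clauses of the literals in $Y$. It can be computed in polynomial time.

A literal $a$ has a *derivation* from $S$ if $a\in S$, or if there is a clause $a\vee b\vee c$ such that $\neg b$ and $\neg c$ have derivations.

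**Lemma 3.** *Let $S$ be a set of variables with $T\cup S$ consistent, and let $\ell$ be a literal on $m$.*

1. *$T\cup S\models\ell$ if and only if $T_\ell\cup S\models\ell$.*
2. *If $m$ is not tame, $m$ and all variables of $T_\ell$ are in $B$.*
3. *If $m$ is tame, $T_\ell$ is a tree, and $\ell$ is entailed exactly when it has a derivation.*

*Proof.* (1) Let $v$ satisfy $T\cup S$ and $v'$ satisfy $T_\ell\cup S\cup\{\neg\ell\}$, both with $P_m$ true. Change $v$ by making true the literals of $Y$ that are true in $v'$. A clause that loses a true literal $\neg a$ is in $T_\ell$, so it has a literal $b$ true in $v'$. If its third literal is in $P_m$, that literal is still true. Otherwise $b\in Y$, and $b$ is now true. We obtain a model of $T\cup S\cup\{\neg\ell\}$. The converse is immediate.

(2) With $m$ marked, every literal of $Y$ is reached from $m$ by an admissible straight path. Every variable of $T_\ell$ is within two more edges. Adding these segments to a subtree that makes $m$ 2-wild shows that the variable is 5-wild.

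(3) The same paths show that $T_\ell$ is a tree of child clauses rooted at $\neg\ell$. Make each literal $a$ of this tree, meaning the root or a child, false exactly when $\neg a$ has a derivation. This satisfies $T_\ell$. It agrees with $S$ because $T\cup S$ is consistent. If $\ell$ has no derivation, it also satisfies $\neg\ell$. ∎

**Theorem 1.** *In the uniform model with $\alpha<\alpha_2$, there is a polynomial-time algorithm that, w.h.p. over $T$, decides $S\in SOL(H,M,T)$ for all $S$, $H$ and $M$.*

*Proof.* W.h.p. $T$ is satisfiable. Each $T_\ell$ is a tree or has at most $\log n$ variables, so entailment from it is polynomial. Add the variables $h\in S$ one at a time, using Lemma 3 to check that $\neg h$ is not entailed. Then check each manifestation in the same way. ∎

### 4.3 Existence of Solutions

We now assume $\mu<1$, and define tameness by conducting paths. The idea is to describe explanations by local constraints, and to show that local consistency of these constraints suffices.

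A *plan* is a pair $(v,A)$, where $v$ is an assignment making $P$ true and $A$ is a set of clauses. Each clause of $A$ must have exactly one true literal, its *conclusion*. The negations of the other two are its *premises*. A literal is *supported* if it is true and is a hypothesis or a conclusion. All premises are required to be supported.

A *defect* is a false clause or an unsupported manifestation. A plan is *perfect* if it has no defect and every conclusion is also a premise or a manifestation. The same definitions apply to unfoldings, with $H$, $M$ and $P$ lifted.

**Lemma 4.** *Let all manifestations be tame, and fix values for $B$. If every unfolding has a perfect plan with these values, then $T$ has a plan with these values and no defect.*

*Proof.* Start with $A=\emptyset$ and any $v$ with the required values on $B$ and $P$. We show how to remove a defect without creating another.

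A defect is at a tame node, since a clause that is not tame has all its variables in $B$. Lift $(v,A)$ to the unfolding at that node, and let $(v',A')$ be a perfect plan there. We send signals away from the root. Values are only changed from $v$ to $v'$, so $B$ and $P$ are untouched. In all tests below, $v$ and $A$ refer to the old plan.

A clause $C$ receiving a signal through its literal $e$ acts as follows.

- $\mathsf F$ ($e$ has become false). Remove $C$ from $A$ if it is there. If its other literals are false in $v$, send $\mathsf F$ to one that is true in $v'$.
- $\mathsf N$ ($C\in A$, and $C$ does not have the same conclusion in $A'$). Remove $C$ from $A$ and send $\mathsf N$ to its conclusion.
- $\mathsf D$ ($C$ concludes $e$ in $A'$ but not in $A$). Put $C$ in $A$. Send $\mathsf X$ to its old conclusion, if it had one, and $\mathsf D$ to the remaining literals other than $e$.

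A variable receiving a signal through its literal $\ell$ acts as follows.

- $\mathsf F$. Make $\ell$ true. Send $\mathsf F$ to the clauses containing $\neg\ell$, and $\mathsf N$ to the further clauses of $A$ containing $\ell$.
- $\mathsf N$. If $\ell$ has another support, stop. Otherwise, if $\ell$ is a manifestation or a premise of $A'$, send $\mathsf D$ to a clause concluding it in $A'$. Otherwise send $\mathsf N$ to the clauses of $A$ containing $\neg\ell$.
- $\mathsf D$ or $\mathsf X$. If $\neg\ell$ is already supported, stop. Unless $\neg\ell\in H$, send $\mathsf D$ to a clause $C^*$ concluding $\neg\ell$ in $A'$. If $\ell$ is true, make it false, send $\mathsf F$ to the further clauses containing $\ell$, and send $\mathsf N$ to the clauses of $A$ other than $C^*$ containing $\neg\ell$.

A false clause at the root sends $\mathsf F$ to a literal true in $v'$. A manifestation $m$ at the root acts as on $\mathsf D$, with $\neg\ell=m$. Each variable rule guarantees the parenthesized condition of the clause signals it sends.

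Every clause that loses its only true literal gains another. Every premise that loses its support either gets a new one or stops being a premise. New premises are given support, and supported manifestations remain supported. The result is a plan without the root defect and with no new defect.

It remains to see that signals travel along admissible paths. Give each clause on the path the state it passes on. Its side literal is false in $v$ or in $v'$, hence is outside $P$ and $d$-refutable. The conditional transitions are justified as follows.

- At a turn $\mathsf F\to\mathsf N$, $\mathsf D\to\mathsf F$ or $\mathsf X\to\mathsf F$, the literal $\ell$ is false in $v$ or $v'$, so it is $d$-refutable. Its child clauses are off the path, as both path clauses contain $\ell$.
- At a turn $\mathsf N\to\mathsf D$, the literal $\ell$ is a manifestation or a premise of the perfect plan. Passing repeatedly from premises to conclusions shows that it is $d$-observable, again off the path.
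- At a straight transition $\mathsf D\to\mathsf X$ or $\mathsf D\to\mathsf N$, the literal $\ell$ was a premise of the outgoing clause. It was not supported by the incoming clause, for then the signal would be $\mathsf X$. Its support is a hypothesis or a clause off the path, which gives $\bar{\mathsf r}$.
- At a straight transition $\mathsf D\to\mathsf N$ or $\mathsf X\to\mathsf N$, the new support of $\neg\ell$ is a hypothesis or $C^*$, which gives $\mathsf r$.

As the root is tame, the changed region and its neighborhood project injectively. The change can therefore be made in $T$ itself. ∎

**Theorem 2.** *In a regular model with $\mu<1$, existence is almost surely in ∥⇝P. This includes the uniform model with $\alpha<\alpha_1$.*

*Proof.* The preprocessing step records $B$ and which variables are tame. We claim that an explanation exists exactly when some assignment to $B$ passes two tests:

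1. every manifestation $m$ that is not tame follows from $T_m$ and the true variables of $H\cap B$;
2. every unfolding has a perfect plan for the tame manifestations, with these values on $B$.

Given an explanation $S$, take a model $v$ of $T\cup S\cup P$. Test 1 holds by Lemma 3. Choose a derivation of each tame manifestation and let $A$ consist of their clauses. Then $(v,A)$ is perfect, and it lifts to every unfolding.

Conversely, take the plan given by Lemma 4, and let $S$ be its true hypotheses. Then $T\cup S$ is consistent, and it entails the manifestations of test 1. From a tame manifestation, follow supports backwards. The resulting paths are straight and admissible, so tameness makes them finite. They form a derivation from $S$.

There are at most $n$ assignments to $B$, and test 1 can be done exhaustively. For test 2, label each edge with the value of its literal and with whether its clause is in $A$. Being perfect is then a constraint at each node, on $O(\log n)$ edges. Repeatedly delete the labels that cannot be extended to satisfy the constraint at one of their ends. Since unfoldings are trees, they have solutions exactly when no edge loses all its labels. Isolated variables are checked directly. ∎

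## 5 Compilability of Abduction: High Densities

We show that a random theory contains a working copy of any sufficiently small theory, and that its other clauses do not interfere with this copy.

### 5.1 Wires

Consider a conducting path with a run that starts and ends in $\mathsf F$. Call each turn $y_j$ with transition $\mathsf N\to\mathsf D$ a *goal*. The run supplies a probe of $\ell_j$ and two refutations, which we call *levers*.

- The *left lever* refutes $e_i$ for some $i<j$. If $\mathsf N$ was entered from $\mathsf F$, then $y_i$ is that turn. Otherwise $y_i$ is the last preceding variable at which the run used $\bar{\mathsf r}$.
- The *right lever* refutes $\ell_k$, where $y_k$ is the variable at which the run next leaves $\{\mathsf D,\mathsf X\}$.

There is no turn strictly between a goal and its levers. For consecutive goals $j<j'$, let $k$ be the position of the right lever of the first and $i'$ that of the left lever of the second. Either $k<i'$ are consecutive turns, or $j<i'\le k<j'$ and there is no turn between the goals.

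The path with its side refutations, probes and levers is a *wire* from $\neg e_0$ to $\ell_L$. It is *plain* if the path is straight. Its hypotheses $H_w$ are all its switches. Its manifestations $M_w$ are the ends of the probes and the switches outside levers.

**Lemma 5.** *Consider a wire from $a$ to $b$.*

1. *For either truth value, there is $S\subseteq H_w$ such that the wire and $S$ entail $M_w$ and have a model giving this value to both $a$ and $b$.*
2. *Let $G$ consist of the wire and of clauses meeting it only in $y_0$ and $y_L$. Let $S$ contain no variable of the wire outside $H_w\cup\{y_0,y_L\}$. If $G\cup S\models M_w$, then $G\cup S\models a\to b$.*

*Proof.* A lever is *on* if all its switches are in $S$. In both parts the switches outside levers will be true, so the side literals are false.

(1) Take the switches outside levers. For the value true, add all right levers; for false, all left levers. Each goal literal is entailed by a lever, and so is the end of its probe.

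Put $\ell_0=\neg e_0$. At a variable that is not a turn, give $\ell_i$ the chosen value if its path clauses are in state $\mathsf F$, and the opposite value otherwise. At a turn, make $\ell_i$ true unless a lever there is on. For the value true, each clause $C_i$ in state $\mathsf F$ has $\ell_i$ true and each other one has $e_{i-1}$ true. For false, the roles are exchanged. The roots of the levers that are on are false, so these values extend to a model.

(2) We may assume $G\cup S$ consistent. First, every goal $y_j$ has a lever that is on. Otherwise let $y_p$ and $y_{p'}$ be the turns before and after it, and change a model as follows. Make $\ell_p$ true, $\ell_{p+1},\dots,\ell_j$ false, and $\ell_{j+1},\dots,\ell_{p'}$ true. This satisfies the path clauses. The two levers of the goal can be satisfied because they are off, and the root of any other lever in this range is false. Make the probe chains at $y_p$ and $y_{p'}$ true, if present, and the one at $y_j$ false. The result is a model that falsifies a manifestation, a contradiction.

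Now take a model in which $a$ is true. If there is no goal, the path is straight and $b$ is true. Otherwise the root of the first left lever is true, so this lever is off and the first right lever is on. In both arrangements of consecutive goals, $\neg\ell_k$ implies $e_{i'}$. Hence the next left lever is off and the next right lever is on. By induction the last right lever is on, which makes $b$ true. ∎

A theory $U$ is *normal* if each clause has three distinct variables, each variable occurs, and each literal occurs at most twice. A *copy* of $U$ contains, after renaming, the following for each clause $a_1\vee a_2\vee a_3$ of $U$: three wires from $\neg a_i$ to new variables $b_i$, and the clause $\neg b_1\vee\neg b_2\vee\neg b_3$. Different wires share only variables of $U$.

### 5.2 Finding a Copy

Let $V_L$ be the expected number of paths of length $L$ in the Poisson tree that carry a wire from the positive literal of the root to a positive literal.

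In the uniform model, $V_L>1$ for some $L$ whenever $\mu>1$. Indeed, a conducting path can be extended at both ends by a bounded number of clauses so that its run starts and ends in $\mathsf F$, with the signs chosen to make the new conditions trivial. If only plain wires are counted, $V_L=\lambda^L/2$.

**Lemma 6.** *In either model, suppose $V_L>1$ for some $L$. Let $U$ be normal, with at most $n^{1/4}$ clauses. With probability $1-o(1)$, uniformly in $U$, the theory $T$ contains a copy of $U$ on at most $n^{1/3}$ variables. In the uniform model with $\lambda>1$, the wires can be plain.*

*Proof.* The inequality $V_L>1$ survives if witnesses are limited to a large height $d$ and all $p_j$ are multiplied by $(1-\delta)^2$, for small $\delta>0$. Join many such wires end to end, and append $d$ clauses of the form $\neg y\vee y'\vee\neg z$. This gives a depth $t$ such that, in the thinned Poisson tree cut at depth $t$, the expected number of leaves that end such a wire exceeds 5.

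Write $T\supseteq T_1\cup T_2$, with independent parts of constants $(1-\delta)p_j$ and $\delta p_j$. To *expand* a variable $y$, test in $T_1$, for each sign pattern, $\lfloor(1-\delta)n^2/2\rfloor$ different clauses on $y$ and two currently unused variables. The variables of a clause become used when it is found. While at most $n^{0.99}$ variables are used, there are enough candidates and no clause is tested twice. Expansions are thus independent and converge to those of the thinned tree. We analyze the process with an unlimited supply of variables, and check the bound afterwards.

A *block* expands a variable to depth $t$. For large $n$, its number of wire ends has mean at least 4, and the second moment of its size is at most a constant $C$.

A *fan* starts with one variable. From a generation of $k$ variables it grows $k$ blocks and keeps $2k$ wire ends, failing if there are fewer. It stops upon reaching $n^{0.7}$ ends. By Cantelli's inequality, a generation succeeds with probability at least $(1+C/(4k))^{-1}$. The fan therefore succeeds with probability at least $e^{-C/2}$. Each of its wires has $O(\log n)$ variables.

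A *trial* expands an unused variable $x$ to depth 4. With probability bounded away from 0, it finds four wires of length 4 with positive ends, two from $x$ and two from $\neg x$, sharing only $x$. They can be plain, except for those from $\neg x$ in the Horn model. For these, use
$$x\vee\neg y_1,\quad\neg y_1\vee y_2,\quad y_2\vee\neg y_3,\quad\neg y_3\vee y_4,$$
each with a negative side literal. The trial then grows a fan from each of the four ends. It succeeds with probability bounded away from 0.

Perform $\lceil n^{0.28}\rceil$ trials. They use $O(n^{0.98})$ variables in expectation, so the bound $n^{0.99}$ holds w.h.p. Also w.h.p., more than $3n^{1/4}$ trials succeed. Assign a successful trial to each variable of $U$, and to each occurrence of a literal a separate fan leaving its negation.

For each clause of $U$, at least $n^{2.1}$ negative clauses join three ends of its fans. The probability that none is in $T_2$ is $e^{-\Omega(n^{0.1})}$. Choose one for each clause and keep only the wires leading to it. The copy has $O(n^{1/4}\log n)$ variables. ∎

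### 5.3 Detaching the Copy

A subtheory $G\subseteq T$ is *detachable* if some assignment to the variables outside $G$ satisfies $T\setminus G$. In this case $SOL(H,M,T)=SOL(H,M,G)$ whenever $H$ and $M$ consist of variables of $G$.

Basse-O'Connor, Overgaard and Skjøtt [BOS25] studied how many variables, chosen in advance, can be fixed when $\alpha<3.145$. We need all densities below $\alpha_{\rm sat}$, and our variables depend on $T$.

**Lemma 7.** *In the Horn model, and in the uniform model with $\alpha<\alpha_{\rm sat}$, the copy in Lemma 6 can be chosen detachable.*

*Proof.* First fix a set $Z$ of at most $n^{1/3}$ variables. We show that w.h.p., uniformly in $Z$, an assignment to the other $n'$ variables satisfies $T$. W.h.p. no clause has two variables in $Z$. In the Horn model it then suffices to make all other variables false.

In the uniform model, generate $T$ from a Poisson number of independent uniform clauses. W.h.p. at most $n^{2/5}$ of them meet $Z$. Deleting their literals on $Z$ leaves independent uniform 2-clauses. Replace these, one at a time, by $\lceil\sqrt n\rceil$ independent 3-clauses each.

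To bound the effect of one replacement, condition on the other clauses. Suppose they are satisfiable and entail exactly $b$ literals. A random 2-clause and a random 3-clause destroy satisfiability with probabilities
$$s_2=\frac{b(b-1)}{4n'(n'-1)},\qquad s_3=s_2\,\frac{b-2}{2(n'-2)}.$$
If $b\le n^{3/4}$, then $s_2\le n^{-1/2}$. Otherwise, for large $n$,
$$1-(1-s_3)^{\sqrt n}\ge1-e^{-2s_2}\ge s_2.$$
All replacements together thus lower the probability of unsatisfiability by at most $n^{-1/10}$. The resulting formula has $(\alpha+o(1))n'$ random 3-clauses, and is satisfiable w.h.p. This proves the claim.

Now list all possible copies $G_1,G_2,\dots$ of the required kind on at most $n^{1/3}$ variables. Condition on $G_i\subseteq T$. The events "no earlier copy is present" and "$G_i$ is detachable" are both decreasing in the remaining clauses. Decreasing events in a product space are positively correlated [Har60]. By the claim, the second event has probability $1-o(1)$, and so it still does given the first. The first copy present in $T$ is therefore detachable w.h.p. ∎

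### 5.4 Existence, Verification, and Relevance

Any 3CNF theory can be made normal with linear growth. Remove tautologies and repeated literals. Replace the occurrences of each variable by copies linked in a cycle of implications, keeping the original name for one copy. Put any variable that does not occur in a clause with two new variables. Finally, pad short clauses with new negative literals, and add their variables to both $H$ and $M$. Explanations change only by gaining these padding variables.

**Theorem 3.** *Existence is almost surely ∥⇝NP-hard in the uniform model with $\alpha_1<\alpha<\alpha_{\rm sat}$, and in the Horn model if $V_L>1$ for some $L$.*

*Proof.* Consistency of $U\cup M$, with a fixed 3CNF theory $U$ and a varying set of variables $M$, is ∥⇝NP-hard. This is the usual selector construction [CDLS02]: $U$ says that each selector implies its clause, and $M$ selects a formula. We may take $U$ normal.

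Consider a family of theories whose probability is bounded away from 0. By Lemmas 6 and 7, for some $n$ polynomial in the size of $U$, the family contains a theory $T$ with a detachable copy $G$ of $U$. Let $H'$ consist of the variables of $U$ and the hypotheses of all wires. Let $M'$ consist of $M$ and the manifestations of all wires.

A model of $U\cup M$ gives an explanation: take its true variables, and apply Lemma 5(1) to each wire with the value of its starting literal. Conversely, if $S$ is an explanation, any model of $G\cup S$ satisfies $M$, and it satisfies $U$ by Lemma 5(2).

The theory $T$, the set $H'$, the renaming and the added manifestations depend only on $U$ and have polynomial size. This is a nucomp reduction. ∎

By Theorem 1, existence is in NP on almost all theories below $\alpha_2$. It is therefore almost surely ∥⇝NP-complete between $\alpha_1$ and $\alpha_2$. Above $\alpha_2$, a copy preserves the whole set of explanations.

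**Theorem 4.** *In the uniform model, let $\alpha_2<\alpha<\alpha_{\rm sat}$, and let $U$ be normal with at most $n^{1/4}$ clauses. W.h.p., uniformly in $U$, there are a renaming of $U$ and a set $Z$ of other variables such that, for all sets $H,M$ of variables of $U$,*
$$SOL(H\cup Z,M\cup Z,T)=\{S\cup Z\mid S\in SOL(H,M,U)\}.$$
*Consequently, each problem of Section 2 is almost surely ∥⇝C-hard whenever it is ∥⇝C-hard.*

*Proof.* Take a detachable copy $G$ with plain wires, and let $Z$ be its switches. They occur only negatively in $G$, so every explanation must contain them. Given $Z$, each wire is a chain of implications, and every model of $G$ satisfies $U$. Conversely, a model of $U$ extends to one of $G\cup Z$ by giving each chain the value of its first literal. This proves the equation.

For the orderings, put $Z$ in the first priority class and give its variables weight 1. Adding $Z$ to all explanations changes no comparison. For verification, add $Z$ to the candidate as well. Choosing $T$ as in Theorem 3 gives a nucomp reduction. ∎

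Theorem 4 and the hardness results of [LS07] give the last column below. The middle column follows from Theorem 1: guess explanations, test minimality under inclusion by deleting one hypothesis at a time, and use an NP oracle for the other orderings.

| Problem | $\alpha<\alpha_2$: almost surely in | $\alpha_2<\alpha<\alpha_{\rm sat}$: almost surely hard for |
|---|---|---|
| Verification, no ordering | ∥⇝P | ∥⇝$\mathrm D^p$ |
| Existence; relevance with no ordering or inclusion | ∥⇝NP | ∥⇝$\Sigma_2^p$ |
| Relevance, cardinality | ∥⇝$\Delta_2^p[\log n]$ | ∥⇝$\Delta_3^p[\log n]$ |
| Relevance, prioritized cardinality or penalization | ∥⇝$\Delta_2^p$ | ∥⇝$\Delta_3^p$ |
| Relevance, prioritized inclusion | ∥⇝$\Sigma_2^p$ | ∥⇝$\Sigma_3^p$ |

## 6 The Horn Case

For Horn theories, existence is always in NP, so only the first transition remains. No negative literal is observable, because both children of any of its child clauses are negative. This simplifies the automaton enough to give a closed form.

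**Theorem 5.** *In the Horn model, let $r$ be the solution in $[0,1]$ of $r=1-e^{-3\gamma-2\beta r}$. Existence is almost surely in ∥⇝P if*
$$2\beta<1\qquad\text{and}\qquad 8\beta^2(3\gamma+\beta r)<(1-2\beta)^4.$$
*It is almost surely ∥⇝NP-complete if $2\beta\ge1$ or the second inequality is strictly reversed.*

*Proof.* A positive literal has on average $3\gamma$ negative and $2\beta$ definite child clauses. This gives the equation for $r$, whose solution is unique by concavity. We have $q=0$, and the probability that a negative literal is $d$-observable is at most $(2\beta)^d$. The model is therefore regular when $2\beta<1$.

An open path has three kinds of steps.

| Step | Signs of $e_{i-1},\ell_i$ | Weight |
|---|---|---|
| forward | $-,+$ | $x=2\beta$ |
| backward | $+,-$ | $x$ |
| lateral | $-,-$ | $z=6\gamma+2\beta r$ |

A straight variable after a backward or lateral step can only be followed by a backward step.

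Every goal is a positive turn. After a goal the path goes backward one or more times, so the next turn is negative and must enter $\mathsf F$. The following turn enters $\mathsf N$. To reach another goal, the path must then go forward one or more times, so this turn is negative too. Between the two negative turns there are some forward steps, one lateral step, and some backward steps. All conditions at these turns hold trivially. The total weight from one goal to the next is thus
$$\omega=\frac{x}{1-x}\cdot\frac{z}{(1-x)^2}\cdot\frac{x}{1-x}=\frac{x^2z}{(1-x)^4}$$
if $x<1$, and is infinite otherwise.

There are at most two turns before the first goal, after the last one, or on a path with no goal. Hence $\sum_LW_L$ converges if $x<1$ and $\omega<1$, and Theorem 2 applies.

If $\omega>1$, the pieces between goals of length at most some constant already have total weight $\omega'>1$. Join $k$ of them and add a fixed beginning and end. This gives wires between positive literals of total weight $\Omega(\omega'^k)$, spread over $O(k)$ lengths. So $V_L>1$ for some $L$, and Theorem 3 applies. ∎

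When all Horn clauses are equally likely, $\beta=3\gamma$, and the transition is at about $0.288$ clauses per variable.

## 7 Conclusions

The hardness results of Liberatore and Schaerf do not depend on specially built theories. Between $\alpha_2$ and the satisfiability threshold, almost every theory can take the place of theirs. Unless the polynomial hierarchy collapses, this range cannot be enlarged beyond its endpoints: existence falls to NP below $\alpha_2$, and becomes compilable to P below $\alpha_1$.

Only the theory is random in these results. The hard hypotheses and manifestations are chosen to fit it, and nothing is claimed about random observations. The boundary of polynomial compilability has been located for existence and for verification without an ordering. It remains open for the problems involving minimal explanations, including those on definite Horn theories, as does the behavior at the critical densities.
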